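# *Alice* Through a Crooked Looking-Glass: Follow-the-Leader Control Has Zero Alignment Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online controller *Alice* of Zhao and Sun needs one piece of knowledge about a linear environment: the matrix that aligns her actions with the state. This paper asks how accurately she must know it, and shows that no positive tolerance suffices. In dimension three there are open sets of arbitrarily small alignment errors under which, for every plant and every nondegenerate Gaussian noise, the state diverges exponentially with positive probability. Neither her Lyapunov constraint nor her momentum term prevents this. Without noise, divergence occurs in every dimension $n\ge3$. In contrast, if all actuators are off by one common factor between $1/2$ and $2$, Follow-the-Leader has logarithmic regret in every dimension.

## 1 Introduction

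*It's a poor sort of memory that only works backwards. – Lewis Carroll*

*Alice* (Zhao and Sun, 2019) controls an unknown linear system by replaying her past. From each observed state she subtracts the effect of the action she took, and adds the effect of an action she might have taken. She then picks the gain that would have done best. The replay needs no model of the plant, but it relies on the state-action alignment matrix $B$.

Suppose the true alignment is $MB$, with $M$ close to the identity. Define the *alignment margin* as the largest $\delta$ such that the regret is almost surely sublinear whenever $\|M-I\|<\delta$. Every new observation exposes her mistakes, so one expects a comfortable margin. This paper shows that it is zero.

**Related Work:** Without its constraint, momentum and control penalty, *Alice* is the least-squares self-tuning regulator of Åström and Wittenmark (1973), in the multivariable form of Borisson (1979), with the input matrix fixed in advance. For a scalar input, the traditional rule is that the ratio of true to assumed gain should lie in $(0,2)$ (Åström et al., 1977). Retrospective cost adaptive control uses the same kind of replay (Rahman et al., 2016).

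For a correct input matrix, Guo and Chen (1991) proved stability and optimality. Guo (1995) proved logarithm laws, and Liu (2026) studies the regulator that estimates an unknown scalar gain. Gradient-type schemes without noise tolerate an open set of errors in a fixed input matrix (Goodwin et al., 1980). Xu and Li (2019) destabilize least squares with small bounded disturbances, whereas the divergence found here persists with no disturbance. I know of no earlier result showing a zero margin.

**Major Contributions:**

1) With Gaussian noise, $n=3$ and no control penalty, the margin is zero for every plant and all hyper-parameters. Divergence remains possible after any amount of learning (Theorem 3).

2) The noiseless no-regret guarantee of Zhao and Sun fails under arbitrarily small misalignment, for every $n\ge3$ and every control penalty (Theorem 2).

3) The cause is an attracting curve of exact, exponentially growing solutions of the least-squares recursion (Theorem 1).

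4) A gain error common to all actuators is harmless over a wide range, in every dimension (Theorem 4).

## 2 Preliminaries

Let $B$ be square and invertible. *Alice*'s update involves gains and actions only through $BK$ and $Bu$, so we take $B=I$. The environment is

$$x_{t+1}=Ax_t+Mu_t+w_{t+1},\qquad C:=I-M,\tag{1}$$

where $x_t,u_t\in\mathbb R^n$ and the $w_t$ are i.i.d. $\mathcal N(0,W)$. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathcal F_t$ for the history through $u_t$, and $V_t=\sum_{s\le t}x_sx_s^{\rm T}$.

The loss is $\frac12|x_t|^2+\frac\beta2|u_{t-1}|^2$. Except in Theorem 2, we take $\beta=0$. The optimal controller then achieves $x_t=w_t$, so

$$\mathrm{Reg}_T=\tfrac12\sum_{t=1}^T\big(|x_t|^2-|w_t|^2\big).$$

**Assumption 1:** The controller sees $x_t$ without error.

**Assumption 2:** Before a fixed time $t_w$ the actions are arbitrary and non-anticipating, and $V_{t_w-1}$ is almost surely invertible.

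If $W\succ0$, invertibility is automatic for $t_w\ge n+1$. Thus any treatment of the first $n+1$ steps is covered.

## 3 *Alice* with a Wrong Alignment

Put $y_s=x_{s+1}-u_s$. *Alice* believes that a gain $K$ would have taken her from $x_s$ to the fantasy state $y_s+Kx_s$. Her update is

$$K_t=\arg\min_K\ J_t(K)+\lambda\|K-K_{t-1}\|\quad\text{subject to}\quad|y_{t-1}+Kx_{t-1}|\le\alpha|x_{t-1}|,\tag{2}$$

where $J_t(K)=\frac12\sum_{s<t}(|y_s+Kx_s|^2+\beta|Kx_s|^2)$, $\lambda\ge0$ and $\alpha\in(0,\infty]$.

---

*Alice*$(\alpha,\lambda,\delta_0)$. For $t=t_w,t_w+1,\dots$:

- If $|x_t|\le\delta_0$, play $u_t=0$ and keep the old gain.
- Otherwise compute $K_t$ from (2) and play $u_t=K_tx_t$.

---

The choice $\alpha=\infty$, $\lambda=\delta_0=0$ is Follow-the-Leader (FTL). For $\beta=0$ its gain is $L_t=-\sum_{s<t}y_sx_s^{\rm T}V_{t-1}^{-1}$. Put $\Delta_t=K_t-L_t$. Whenever $u_t=K_tx_t$, the recursive least-squares formula reads

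$$L_{t+1}=L_t-(x_{t+1}-\Delta_tx_t)\,x_t^{\rm T}V_t^{-1}.\tag{3}$$

By (1), $My_s=Ax_s-Cx_{s+1}+w_{s+1}$. Hence

$$A+ML_t=\sum_{s<t}(Cx_{s+1}-w_{s+1})\,x_s^{\rm T}V_{t-1}^{-1}.\tag{4}$$

**Remark 1.** The plant $A$ is absent from the right side of (4). Without noise, FTL produces $x_{t+1}=CF_tx_t$, where $F_t=\sum_{s<t}x_{s+1}x_s^{\rm T}V_{t-1}^{-1}$. Each state is thus $C$ times its own least-squares forecast. The question is whether such a sequence can grow forever when $C$ is tiny.

### 3.1 *Alice*, Least Squares and the Secant Method

Let $n=3$ and let $C$ be diagonal, with diagonal vector $c$. Products and quotients of vectors are entrywise, and a scalar stands for a constant vector when needed.

For $R>1$ put $\mu=R^{-2}$, $\xi_t=R^{-t}x_t$, $H_t=F_t/R$ and $P_t=R^{-2t}V_t$. The recursion of Remark 1 becomes

$$\xi_{t+1}=CH_t\xi_t,\qquad H_{t+1}=H_t+(\xi_{t+1}-H_t\xi_t)k_t^{\rm T},\qquad P_t=\xi_t\xi_t^{\rm T}+\mu P_{t-1},\tag{5}$$

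where $k_t=P_t^{-1}\xi_t$.

Suppose $X_t=[\xi_t,\xi_{t-1},\xi_{t-2}]$ is invertible. Set $\Lambda=\mathrm{diag}(1,\mu,\mu^2)$, $\Lambda'=\mathrm{diag}(\mu^3,\mu^2,\mu)$ and $Y_t=X_t+P_{t-3}X_t^{-\rm T}\Lambda'$. Then $P_t=Y_t\Lambda X_t^{\rm T}$, so

$$\Lambda X_t^{\rm T}P_t^{-1}=Y_t^{-1},\qquad \mu^3P_t^{-1}=X_t^{-\rm T}\Lambda'Y_t^{-1}.\tag{6}$$

In particular $k_t^{\rm T}$ is the first row of $Y_t^{-1}$, and is analytic at $\mu=0$.

Recursion (5) commutes with diagonal changes of coordinates. Let $Z_t$ be the triple $(X_t,P_{t-3},H_t)$, written in the diagonal coordinates that make $\xi_t=(1,1,1)$. Then $Z_{t+1}=\Phi_\mu(Z_t)$. This map is analytic in $(Z,\mu)$ near $\mu=0$, wherever $X_t$ is invertible and $\xi_{t+1}$ has no zero entry. Put $\Psi_\mu=\Phi_\mu\circ\Phi_\mu$. The *multipliers* of a fixed point are the eigenvalues of the derivative there.

At $\mu=0$ the update of $H_t$ is the sequential secant update (Wolfe, 1959). After three steps, $H_tX_{t-1}=X_t$ and $P_{t-3}=\xi_{t-3}\xi_{t-3}^{\rm T}$. The state then lies on an invariant nine-dimensional manifold, parametrized by the last three ratios $r_t=\xi_t/\xi_{t-1}$. On it,

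$$r_t=a_{t,1}+\frac{a_{t,2}}{r_{t-1}}+\frac{a_{t,3}}{r_{t-1}r_{t-2}},\qquad r_{t+1}=c\Big(a_{t,1}+\frac{a_{t,2}}{r_t}+\frac{a_{t,3}}{r_tr_{t-1}}\Big).\tag{7}$$

The first equation determines the scalars $a_{t,j}$. All multipliers of $\Psi_0$ transverse to this manifold are zero.

## 4 Analysis of the Misaligned *Alice*

### 4.1 The Existence and the Stability of Growing Solutions

Call a two-sided sequence $(\xi_t)$ a *cycle* if its ratios have period two. Then $\xi_{t+2}=G\xi_t$ with $G=r_0r_1$. Assume that consecutive triples are bases and that $\mu<\min_i|G_i|$. Least squares over the infinite past gives

$$P_t=\sum_{j\ge0}\mu^j\xi_{t-j}\xi_{t-j}^{\rm T},\qquad H_t=\sum_{j\ge1}\mu^{j-1}\xi_{t+1-j}\xi_{t-j}^{\rm T}P_{t-1}^{-1},\qquad a_{t,j}=\mu^{j-1}\xi_{t-j}^{\rm T}P_{t-1}^{-1}\xi_t.$$

These satisfy the last two equations of (5). By (6) they are analytic in $(r_0,r_1,\mu)$ at $\mu=0$. There $a_{t,j}=0$ for $j>3$, and the other coefficients are those of (7).

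The $a_{t,j}$ have period two in $t$. Put $\bar a_j=a_{0,j}+a_{1,j}$. Adding $H_t\xi_t=\sum_ja_{t,j}\xi_{t+1-j}$ to $\xi_{t+1}=\sum_ja_{t+1,j}\xi_{t+1-j}$ gives

$$\frac{H_t\xi_t}{\xi_{t+1}}=-1+\sum_{j\text{ even}}\bar a_jG^{-j/2}+\sum_{j\text{ odd}}\bar a_j\frac{\xi_{t+1-j}}{\xi_{t+1}}.\tag{8}$$

If $\bar a_j=0$ for all odd $j$, the right side does not depend on $t$. If it also equals $1/c$, the cycle solves (5) and gives a fixed point of $\Psi_\mu$.

**Lemma 4.1.** *Let $c=(\epsilon,-\epsilon,\nu^2)$, where $\epsilon>0$ is small and $\nu>0$ is small depending on $\epsilon$. Then $\Psi_0$ has a fixed point $Z_*$ given by a cycle $\xi^*$ with $\bar a_1=\bar a_3=0$, $a_{1,3}\ne0$ and distinct $G_i$. The multiplier $1$ is simple, and all others lie in the open unit disc. The same holds for all $c$ near this vector.*

*Proof:* **The cycle.** Put $G=c/(1+c)$, $a=(1-\sum_iG_i)^{1/2}$ and $d=(-G_1G_2G_3)^{1/2}$. Define $b_0<b_1$, extended with period two, by

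$$b_0+b_1=1,\qquad b_0b_1=\sum_{i<j}G_iG_j-2ad.$$

Comparing coefficients gives

$$\prod_i(z-G_i)=z(z-b_0)(z-b_1)+(az+d)^2.$$

So the ratios $r_t=(-1)^t(aG+d)/(G-b_t)$ satisfy $r_0r_1=G$, and their cycle obeys

$$\xi_t=(-1)^ta\,\xi_{t-1}+b_t\xi_{t-2}+(-1)^td\,\xi_{t-3}.$$

The expansions below show that the ratios are finite and nonzero and that consecutive triples are bases. Thus $(\bar a_1,\bar a_2,\bar a_3)=(0,1,0)$, and (8) equals $1/G-1=1/c$. Multiplying all ratios by one scalar maps solutions of (7) to solutions, so $1$ is a multiplier.

**The first two coordinates.** Set $\nu=0$ and consider the first two entries of (7), with $a_{t,3}=0$. Write $\iota=(1,-1)$, so that $c=\epsilon\iota$. On the cycle,

$$b_0b_1=-\vartheta,\quad \vartheta:=\frac{\epsilon^2}{1-\epsilon^2},\qquad r_0=\frac{b_1-G}{a}=1-\epsilon\iota+O(\epsilon^2),\qquad r_1=\epsilon\iota+O(\epsilon^2).$$

At even $t$, replace the state $(r_t,r_{t-1})$ by local coordinates $p\in\mathbb R^4$ defined by

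$$a_{t,1}=p_1,\qquad a_{t,2}=\epsilon^2p_2,\qquad 1/r_t=p_3+\epsilon p_4\iota.$$

As $\epsilon\to0$ the cycle tends to $p=(1,-1,1,1)$. From (7) we obtain in turn

$$r_{t+1}=\epsilon\iota\,(p_1+O(\epsilon^2)),\qquad a_{t+1,2}=\frac{p_1}{p_4}+O(\epsilon^2),\qquad a_{t+1,1}=-\frac{p_1p_3}{p_4}+O(\epsilon^2),$$

$$r_{t+2}=\frac{1-\epsilon p_1p_3\iota}{p_4}+O(\epsilon^2).$$

The remainders are analytic. The two-step map therefore extends analytically to $\epsilon=0$, where it is

$$p\mapsto\big(1/p_4,\ -p_1^2p_3/p_4,\ p_4,\ p_1p_3p_4\big).$$

Its multipliers at $(1,-1,1,1)$ are $1,0,0,0$. So for small $\epsilon$, three multipliers lie in the open unit disc, and the fourth is $1$ by scaling. Fix such an $\epsilon$, with $\vartheta<1$.

**The third coordinate.** Write the third entry of $r_t$ as $\nu\sigma_t$, and put $a_{t,3}=\nu d_t$. The third entries of (7) become

$$\nu^2\sigma_t=\nu a_{t,1}+\frac{a_{t,2}}{\sigma_{t-1}}+\frac{d_t}{\sigma_{t-1}\sigma_{t-2}},\qquad \sigma_{t+1}=\nu a_{t,1}+\frac{a_{t,2}}{\sigma_t}+\frac{d_t}{\sigma_t\sigma_{t-1}}.$$

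On the cycle, $\sigma_t\to(-1)^{t+1}\sqrt\vartheta/b_t$ as $\nu\to0$. At $\nu=0$ the linear system for $(a_{t,1},a_{t,2},d_t)$ is block triangular and nonsingular. Hence the nine-dimensional map is analytic there.

At $\nu=0$ the first two coordinates evolve as above, and the two unused entries of $r_{t-2}$ add two zero multipliers. The third coordinate obeys

$$\sigma_{t+1}\sigma_t=a_{t,2}\,(1-\sigma_{t-2}/\sigma_{t-1}).$$

The remaining three multipliers come from linearizing this with $a_{t,2}=b_t$ fixed. The relative perturbation $\ell_t$ of $\sigma_t$ satisfies

$$\ell_{t+1}+\ell_t=b_{t-1}(\ell_{t-2}-\ell_{t-1}).$$

A nonzero solution with $\ell_{t+2}=z\ell_t$ requires

$$0=z(z+b_0)(z+b_1)-(z-b_0)(z-b_1)=z^3+(1-\vartheta)z+\vartheta.$$

For $|z|\ge1$ we have $|(1-\vartheta)z+\vartheta|\le|z|^3$. Equality holds only at $z=1$, which is not a root. So these multipliers also lie in the open unit disc.

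By continuity, eight of the nine multipliers stay in the open unit disc for small $\nu>0$ and for nearby $c$. The ninth is $1$. ∎

The multiplier $1$ corresponds to a free growth rate. For $\mu>0$, older data could slowly push this rate down and end the divergence. The next lemma rules that out: infinitely many conditions in (8) reduce to two. Its proof combines the orthogonality of recursive residuals (Brown et al., 1975) with the algebra of lossless two-channel filter banks (Vaidyanathan, 1993).

**Lemma 4.2.** *Consider a cycle with distinct $G_i$, with $0<\mu<\min_i|G_i|$, and with $a_{1,3}\ne\mu^2a_{1,1}\sum_iG_i^{-1}$. If $\bar a_1=\bar a_3=0$, then $\bar a_j=0$ for every odd $j$.*

*Proof:* Return to $x_t=R^t\xi_t$, so that $x_{t-2}=\Gamma x_t$ with $\Gamma=\mathrm{diag}(\mu/G_i)$. Put $v_t=V_{t-1}^{-1}x_t$. Define $\pi_t\in\ell^2(\mathbb Z)$ by

$$\pi_t(s)=-v_t^{\rm T}x_s\ \ (s<t),\qquad\pi_t(t)=1,\qquad\pi_t(s)=0\ \ (s>t).$$

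Then $\sum_s\pi_t(s)x_s=0$. For $t'<t$ it follows that $\langle\pi_t,\pi_{t'}\rangle=-v_t^{\rm T}\sum_s\pi_{t'}(s)x_s=0$. Also $\pi_{t+2}$ is a shift of $\pi_t$, and $\pi_t(t-j)=-R^ja_{t,j}$.

Let

$$f_t(z)=\sum_{k\ge0}\pi_t(t-2k)z^k,\qquad o_t(z)=\sum_{k\ge0}R^{2k+1}a_{t,2k+1}z^k,\qquad \Pi=\begin{pmatrix}f_0&-zo_0\\-o_1&f_1\end{pmatrix}.$$

The rows of $\Pi$ list the even and odd positions of $\pi_0$ and $\pi_1$. Orthogonality therefore says

$$\Pi(z)\Pi(1/z)^{\rm T}=\mathrm{diag}(|\pi_0|^2,|\pi_1|^2).\tag{9}$$

Summing geometric series gives, with a constant matrix $\Pi_\infty$,

$$o_t(z)=v_t^{\rm T}(I-z\Gamma)^{-1}x_{t-1},\qquad \Pi(z)=\Pi_\infty-[v_0,v_1]^{\rm T}(I-z\Gamma)^{-1}[x_0,x_1].$$

Put $q(z)=\det(I-z\Gamma)$. Then $N_t=q\,o_t$ is a polynomial of degree at most two. The poles of $\Pi$ are simple with residues of rank at most one, so $q\det\Pi$ is a polynomial of degree at most three.

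The relation $\sum_s\pi_t(s)x_s=0$ says that $\Pi(\Gamma_{ii})$ annihilates $(x_{0,i},x_{1,i})^{\rm T}$. This gives three distinct roots, so $q(z)\det\Pi(z)$ is a constant multiple of $z^3q(1/z)$.

Compute the upper right entry of $\Pi^{-1}$ from the adjugate and from (9):

$$\frac{z\,o_0(z)}{\det\Pi(z)}=-\frac{o_1(1/z)}{|\pi_1|^2}.$$

Hence $N_0(z)=hz^2N_1(1/z)$ for a constant $h$.

Write $N_1=n_0+n_1z+n_2z^2$. Here $n_1=R^3(a_{1,3}-\mu^2a_{1,1}\sum_iG_i^{-1})\ne0$. The conditions $\bar a_1=\bar a_3=0$ mean that $N_0+N_1=O(z^2)$, that is,

$$hn_2+n_0=0,\qquad(h+1)n_1=0.$$

So $h=-1$ and $n_0=n_2$. Therefore $N_0+N_1=0$, and $o_0+o_1=0$. ∎

**Theorem 1.** *Let $c$ be as in Lemma 4.1. For small $\mu\ge0$, the map $\Psi_\mu$ has a curve of fixed points near $Z_*$. For every neighbourhood $\mathcal U$ of $Z_*$ there is $\eta>0$ such that, if $0\le\mu<\eta$, every finite or infinite sequence with*

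$$|Z^{(0)}-Z_*|+\sum_l|Z^{(l+1)}-\Psi_\mu(Z^{(l)})|<\eta$$

*stays in $\mathcal U$.*

*Proof:* For a cycle with ratios $r=(r_0,r_1)\in\mathbb R^6$, let $Z(r,\mu)$ be its state at time $0$, and put

$$\mathcal E(r,\mu)=\big(\bar a_1,\ \bar a_3,\ H_0\xi_0/\xi_1-1/c\big)\in\mathbb R^5.$$

This vanishes at $\mu=0$ on the cycle $\xi^*$. By (8), near that cycle,

$$\Psi_0(Z(r,0))-Z(r,0)=O(|\mathcal E(r,0)|).$$

The map $r\mapsto Z(r,\mu)$ is an immersion, since $X_0$ determines $r$. Its derivative therefore embeds $\ker D_r\mathcal E$ in the eigenspace of the multiplier $1$, which is a line. So $D_r\mathcal E$ has rank five.

By the implicit function theorem, $\mathcal E(\cdot,\mu)=0$ defines a curve depending smoothly on $\mu$. For small $\mu>0$, Lemma 4.2 applies along it. By (8), all its points give fixed points.

Choose local coordinates $(s,v)$, smooth in $\mu$, in which this curve is $v=0$. By Lemma 4.1 there are a norm and constants $\theta<1$ and $\kappa_0$ such that, near $Z_*$ and for small $\mu$, the image $(s',v')$ satisfies

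$$|v'|\le\theta|v|,\qquad|s'-s|\le\kappa_0|v|.$$

Along a perturbed sequence, $\sum_l|v^{(l)}|$ is thus at most a constant times $|v^{(0)}|$ plus the total perturbation. The total displacement is then $O(\eta)$, which proves the claim for small $\eta$. ∎

Fix $\mathcal U$ so small that, at both phases of the period, the normalized $X_t^{-1}$ is bounded and the entries of the ratios are bounded away from $0$ and $\infty$. While the state is trapped there, each coordinate of $x_t$ grows by a factor of order $R$ per step.

### 4.2 Special Case: The Environment without Noise

The setting here is that of Theorem 2 of Zhao and Sun, which asserts bounded regret when $M=I$.

**Theorem 2.** *Let $n\ge3$, $W=0$ and $t_w=n$, and let $(x_0,u_0,\dots,u_{n-1})$ have an everywhere positive density. Let either $\beta=0$ and $A$ be arbitrary, or $\beta>0$ and $A=0$. For every $\delta>0$ there is a diagonal $M$ with $\|M-I\|<\delta$ for which FTL diverges exponentially with positive probability.*

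*Proof:* The FTL gain is $\kappa L_t$ with $\kappa=1/(1+\beta)$. In both cases (4) gives $x_{t+1}=\kappa CF_tx_t$. Take $\kappa C=\mathrm{diag}(c,0,\dots,0)$, with $c$ small and as in Lemma 4.1.

Split $x=(x',x'')$ with $x'\in\mathbb R^3$. Then $x''_t=0$ for $t>n$. Partition $V_t$ and $S_t=\sum_{s\le t}x_{s+1}x_s^{\rm T}$ accordingly, and put

$$V'=V_{11}-V_{12}V_{22}^{-1}V_{21},\qquad S'=S_{11}-S_{12}V_{22}^{-1}V_{21}.$$

For $t>n$ the subtracted terms are constant, and block inversion gives $x'_{t+1}=\mathrm{diag}(c)S'_{t-1}(V'_{t-1})^{-1}x'_t$. After rescaling, this is exactly (5).

Consider the initial path in which $x_0,\dots,x_{n-4}$ are the last $n-3$ coordinate vectors, and $x_{n+s}=(R^{n+s}\xi^*_s,0)$ for $s=-3,\dots,0$. On it the blocks decouple and $Z_n=Z_*$. For large $R$, the state $Z_{n+4}=\Psi_\mu^2(Z_*)$ is within $\eta/2$ of $Z_*$.

By continuity, $|Z_{n+4}-Z_*|<\eta$ on an open set of initial paths. This set has positive probability because $M$ is invertible, and Theorem 1 applies on it. ∎

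### 4.3 The Environment with Gaussian Noise

Let $n=3$, $\beta=0$ and $W\succ0$. Let $C$ be similar to $\mathrm{diag}(c)$, with $c$ as in Lemma 4.1. Entries of vectors now refer to an eigenbasis of $C$. Least squares commutes with this change of basis, and norms change only by constants.

Define $F_t=C^{-1}(A+ML_t)$, and define $Z_t$ as before. Whenever $u_t=K_tx_t$, (1) and (4) give

$$\begin{aligned}x_{t+1}&=CF_tx_t+M\Delta_tx_t+w_{t+1},\\ F_{t+1}&=F_t+(x_{t+1}-C^{-1}w_{t+1}-F_tx_t)\,x_t^{\rm T}V_t^{-1}.\end{aligned}\tag{10}$$

The noise can produce any finite path of states. We first find one that leads into the trap.

**Lemma 4.3.** *Fix a history up to a time $\tau\ge t_w$ with $x_\tau\ne0$. There are $N\ge8$ and vectors $\zeta_0=x_\tau,\zeta_1,\dots,\zeta_N$, any three consecutive ones forming a basis, with the following property. Along some sequence $R\to\infty$, the path $x_{\tau+s}=R^s\zeta_s$ satisfies $|Z_{\tau+N}-Z_*|<\eta/2$ and $\Delta_{\tau+N-1}=O(1)$.*

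*Proof:* Take any $\zeta_s$ whose consecutive triples are bases, and put $t=\tau+s$. We show by induction that $K_t,L_t=O(R)$, and that $\Delta_t=O(1)$ for $s\ge4$.

The earlier bounds give $|y_j|=O(R|x_j|)$ for $\tau\le j<t$. So some $K^\circ=O(R)$ satisfies $y_j+K^\circ x_j=0$ for the last $\min(s,3)$ indices $j<t$. This matrix is feasible in (2). Its objective is $O(R^2)$ for $s\le3$, and $O(R^{2(s-3)})$ for $s\ge4$. The same bounds hold for $J_t(K_t)$ and $J_t(L_t)$.

For $s\le3$, the terms of $J_t$ before $\tau$ give $K_t,L_t=O(R)$, because $V_{\tau-1}\succ0$. For $s\ge4$, the last three terms show that $K_t$ and $L_t$ are within $O(1)$ of $K^\circ$. This completes the induction.

Fix $\zeta_1,\dots,\zeta_4$, and pass to a sequence of $R$ along which $L_{\tau+4}/R$ has a limit $L^\circ$. By (3) and (6),

$$L_{\tau+N}/R\ \longrightarrow\ L^\circ-\sum_{s=4}^{N-1}\zeta_{s+1}\hat\zeta_s^{\rm T},$$

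where $\hat\zeta_s^{\rm T}$ is the first row of $[\zeta_s,\zeta_{s-1},\zeta_{s-2}]^{-1}$.

A block of four consecutive vectors can make $\zeta_{s+1}\hat\zeta_s^{\rm T}$ any rank-one matrix. After $\zeta_4$, place nine blocks whose rank-one matrices span $\mathbb R^{3\times3}$. End the path with $\xi^*_{-3},\dots,\xi^*_0$. Perturb the blocks slightly so that all consecutive triples are bases.

Multiplying every vector after $\zeta_s$ by a nonzero scalar multiplies the $s$-th summand by that scalar. It changes no other summand. So the possible limits are dense in $\mathbb R^{3\times3}$, while the last four vectors change only by a common factor.

Choose the limit close to $M^{-1}CH_*$, where $H_*$ is the $H$-component of $Z_*$. Then $H_{\tau+N}$ ends close to $H_*$. The other components of $Z_{\tau+N}$ converge to those of $Z_*$. ∎

**Theorem 3.** *Let $n=3$ and $\beta=0$. For every $\delta>0$ there is an open set $\mathcal M\subset\{M:\|M-I\|<\delta\}$, containing diagonal matrices, with the following property. Let $M\in\mathcal M$ and $W\succ0$, and let $A,\alpha,\lambda,\delta_0$ be arbitrary. Then for every $\tau\ge t_w$ and every $\varrho>1$,*

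$$\mathbb P\Big(\liminf_{t\to\infty}|x_t|^{1/t}\ge\varrho\ \Big|\ \mathcal F_\tau\Big)>0\quad\text{almost surely.}$$

*Proof:* Let $\mathcal M$ be a small neighbourhood of $\mathrm{diag}(1-\epsilon,1+\epsilon,1-\nu^2)$. The eigenvalues are distinct, so each corresponding $C$ is similar to a diagonal matrix covered by Lemma 4.1.

Condition on $\mathcal F_\tau$, take the path of Lemma 4.3, and put $T=\tau+N$. Problem (2) is strongly convex and has a strictly feasible point along this path, so its solution depends continuously on the data. For each large $R$ in the sequence, the bounds of the lemma therefore hold on an open set of paths. This set has positive conditional probability.

Intersect it with the event that $|w_{T+j}|\le j$ for all $j\ge1$. That event is independent of the past and has positive probability. We show by induction that the state stays trapped on the intersection. All implied constants are independent of $R$ and $t$.

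Suppose that $Z_T,\dots,Z_t$ are trapped and that $|\Delta_{t-1}x_{t-1}|=O(|x_{t-1}|)$. Put $\underline x_t=\min_i|x_{t,i}|$. For large $R$ we have $\underline x_t\ge2^{t-T}R^7$, so the stopping rule is not triggered.

*The momentum is negligible.* With $D=\mathrm{diag}(x_t)$, the last three terms of $V_{t-1}$ give $\|DV_{t-1}^{-1}D\|=O(R^6)$. Let $K$ minimize (2) without the constraint. Stationarity gives $\|(K-L_t)V_{t-1}\|\le\lambda$. For $x\in\{x_{t-1},x_t\}$ and large $R$, it follows that

$$|(K-L_t)x|\le\lambda|V_{t-1}^{-1}x|=O(R^6/\underline x_t)\le1.$$

*The constraint is slack.* By (3),

$$y_{t-1}+L_tx_{t-1}=(1-k_{t-1}^{\rm T}\xi_{t-1})(x_t-\Delta_{t-1}x_{t-1}).$$

The first factor is $O(R^{-2})$ by (6), and the second is $O(R|x_{t-1}|)$. Hence $|y_{t-1}+Kx_{t-1}|=O(|x_{t-1}|/R)$. So $K$ is feasible, $K_t=K$, and $|\Delta_tx_t|\le1$.

*The perturbations are summable.* By (10),

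$$|Z_{t+1}-\Phi_\mu(Z_t)|=O\big((1+|w_{t+1}|)/\underline x_t\big)=O\big((t-T+2)\,2^{T-t}R^{-7}\big).$$

The resulting two-step errors sum to $O(R^{-7})$, which is below $\eta/2$ for large $R$. Theorem 1 closes the induction.

Every coordinate thus grows by a factor of order $R$ at every step. Take $R$ large enough that this factor exceeds $\varrho$. ∎

**Corollary 4.4.** *For $n=3$, $\beta=0$ and $W\succ0$, the alignment margin of Alice, and in particular of FTL, is zero for every plant.*

**Remark 2.** On these trajectories the Lyapunov test is passed with room to spare. In *Alice*'s fantasy each step shrinks the state by a factor $O(1/R)$, while in reality it grows by a factor of order $R$.

### 4.4 A Gain Error Common to All Actuators

**Theorem 4.** *Let $n\ge1$, $\beta=0$ and $M=mI$, and run FTL on any plant.*

*(a) If $W=0$ and $0<m<2$, then $x_t\to0$ exponentially.*

*(b) If $W\succ0$ and $\frac12<m<2$, then $\mathrm{Reg}_T=O(\log T)$ almost surely.*

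*Proof:* Now $c=1-m$ is a scalar. Put $g_t^2=x_t^{\rm T}V_{t-1}^{-1}x_t$, so that $\det V_t=(1+g_t^2)\det V_{t-1}$. The weights $\omega_s=x_s^{\rm T}V_{t-1}^{-1}x_t$ satisfy $\sum_{s<t}\omega_s^2=g_t^2$. By (4),

$$x_{t+1}=c\sum_{s<t}\omega_sx_{s+1}-\sum_{s<t}\omega_sw_{s+1}+w_{t+1}.\tag{11}$$

Since $\sum_{s<t}x_{s+1}x_{s+1}^{\rm T}\preceq V_t$, the first sum has $V_t^{-1}$-norm at most $g_t$.

(a) Here (11) gives $g_{t+1}\le|c|g_t$. So $\det V_t$ is bounded, and hence so is the increasing sequence $V_t$. Finally $|x_t|^2\le\|V_{t-1}\|g_t^2$.

(b) Constants may depend on the sample path. Choose $|c|<\gamma<1$ and $\gamma^2<\gamma'<1$. Given $T$, put

$$\theta=(\gamma-|c|)^{-2}\Big(1+\sum_{t\le T}|w_t|^2\Big)=O(T),\qquad\tilde g_t^2=x_t^{\rm T}(V_{t-1}+\theta I)^{-1}x_t.$$

For $t_w\le t<T$, (11) and Cauchy–Schwarz give $\tilde g_{t+1}\le\gamma g_t+|w_{t+1}|/\sqrt\theta$. Therefore

$$1+\tilde g_{t+1}^2\le(1+\gamma'g_t^2)\big(1+O(|w_{t+1}|^2/\theta)\big).$$

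The product of the left sides is $\det(V_T+\theta I)/\det(V_{t_w}+\theta I)$. Since $\det V_T\le\det(V_T+\theta I)$, we obtain

$$(1+g_T^2)\prod_{t=t_w}^{T-1}\frac{1+g_t^2}{1+\gamma'g_t^2}=O(T^n).$$

So both $\log(1+g_T^2)$ and $\sum_{t<T}\min(1,g_t^2)$ are $O(\log T)$. Hence $\log\det V_T=O(\log^2T)$.

We use the following bound of Lai and Wei (1982). For adapted vectors $\phi_s$ and $\Sigma_t=I+\sum_{s<t}\phi_s\phi_s^{\rm T}$, almost surely

$$\Big\|\Sigma_t^{-1/2}\sum_{s<t}\phi_sw_{s+1}^{\rm T}\Big\|^2=O(1+\log\det\Sigma_t).$$

Take $\phi_s=e_s:=x_{s+1}-w_{s+1}$ and complete the square. This gives $V_t\succeq\sum_{s\le t}w_sw_s^{\rm T}-O(\log^2t)I$, so $\|V_t^{-1}\|=O(1/t)$. Taking $\phi_s=x_s$ gives $|\sum_s\omega_sw_{s+1}|=O(\log t)\,g_t$. Then (11) yields $g_{t+1}\le(|c|+o(1))g_t+o(1)$, and so $g_t\to0$.

The rest is the usual Lai–Wei argument. Put $E_t=A+mL_t$, $Q_t=\mathrm{tr}(E_tV_{t-1}E_t^{\rm T})$ and $h_t=g_t^2/(1+g_t^2)$. By (3),

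$$Q_{t+1}-Q_t=(1-2m)|e_t|^2-2m\,e_t^{\rm T}w_{t+1}+m^2h_t|e_t+w_{t+1}|^2.$$

Let $\mathcal S_T=\sum_{t<T}|e_t|^2$. The martingale strong law gives

$$\sum_{t<T}e_t^{\rm T}w_{t+1}=o(\mathcal S_T)+O(1),\qquad\sum_{t<T}h_t|w_{t+1}|^2=O\Big(1+\sum_{t<T}h_t\Big).$$

Also $\sum_{t<T}h_t\le\log\det V_T+O(1)=O(\log(T+\mathcal S_T))$. Sum the identity for $Q_t$, and use $Q_T\ge0$, $h_t\to0$ and $2m>1$. This gives $\mathcal S_T=O(\log T)$. Finally, $\mathrm{Reg}_T=\frac12\mathcal S_T+\sum_{t<T}e_t^{\rm T}w_{t+1}$. ∎

## 5 Example

Take the three-dimensional plant and the noise of Experiment 1 of Zhao and Sun, with $\beta=0$. If all three actuators are 90% stronger than believed, FTL has logarithmic regret almost surely, by Theorem 4.

Now let their strengths be $1-\epsilon$, $1+\epsilon$ and $1-\nu^2$, with $\epsilon,\nu$ as in Lemma 4.1 and as small as desired. By Theorem 3, both FTL and *Alice* with $\alpha=0.9$ and $\lambda=0.001$ diverge with positive probability. This remains so however long they have already behaved well.

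No simulations were run. The proof gives no useful lower bound on the probability of divergence, which may be very small. It also leaves open whether the margin is zero for $n=2$, and, under nondegenerate noise, for $n\ge4$ or $\beta>0$.
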